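\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newcommand{\E}{\mathsf{E}}
\newcommand{\Prb}{\mathsf{P}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}

\title{Influencing Bandits:\\ Optimal Regret Rates for the Final Population}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the influencing bandit of Nadkarni, Manjunath and Moharir, in which
recommendations reinforce a P\'olya urn of user types and the aim is to enlarge
a target type. Their main result is a logarithmic bound, for two types, on the
sum of the one-step losses of Thompson sampling. We analyse the terminal regret,
the expected shortfall of the target population at the horizon $T$. For two
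types we strengthen their result by showing that Thompson sampling has bounded
one-step loss on every interval $(T,2T]$. Its terminal regret is then of order
$T^\lambda$, of order $\log T$, or bounded, according as an explicit parameter
$\lambda$ is positive, zero or negative. Each rate is optimal among consistent
policies that do not know $T$. With three or more types, small one-step regret
can force linear terminal regret. For five or more types and mean rewards at
least $\beta$, we show that the minimax terminal regret is $\Theta(T^{2/3})$ if
$\beta>1/3$, and is $T^{1-\beta}$ up to logarithmic factors otherwise.
\end{abstract}
\textbf{Keywords: Multi-armed Bandits, Opinion Shaping, P\'olya Urns, Thompson
Sampling, Minimax Regret}

\section{Introduction}\label{sec:intro}

Recommendation systems often use multi-armed bandit (MAB) algorithms to decide
which item to show. In the usual formulation the population that supplies the
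users is fixed, so a poor recommendation costs one reward and nothing more. This
is no longer so when recommendations change preferences. A user who is won over
or lost alters who arrives later, and the effect of one decision may grow or
fade over the rest of the horizon.

Nadkarni, Manjunath and Moharir \cite{NMM} model this by a contextual bandit
whose contexts, the user types, are drawn from an urn that the rewards
reinforce. The system wants as many type~1 users as possible at time $T$. They
assess a policy by adding up its one-step losses, each measured from the
population that the policy has itself produced. Their main result
\cite[Theorem~4]{NMM} is an $O(\log T)$ bound on this sum for Thompson sampling
with two types. They leave open the regret of explore-then-commit for general
rewards, and any regret analysis for more than two types.

A sum of one-step losses omits the later effects of each mistake. In this paper
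we keep the decreasing influence model of \cite{NMM} and measure the objective
itself. The \emph{terminal regret} of a policy is the expected number of type~1
users that it lacks at time $T$, relative to the best policy that knows the
reward statistics. Our contributions are as follows.

\begin{itemize}
\item The exactly optimal policy for any horizon and any number $N$ of types
when the rewards are known. For $N\ge3$ there are instances on which no policy
has both sublinear one-step regret and sublinear terminal regret.
[Section~\ref{sec:known}]

\item The order of the terminal regret of explore-then-commit for two types,
with no symmetry assumption. It is optimal when mistakes fade.
[Section~\ref{sec:unknown}]

\item A stronger form of \cite[Theorem~4]{NMM}: the one-step regret of Thompson
sampling is bounded on every interval $(T,2T]$. This gives its terminal regret
in three regimes, each with a matching lower bound. [Section~\ref{sec:unknown}]

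\item The minimax exponent of the terminal regret when all mean rewards are at
least $\beta$. It equals $\max\{2/3,1-\beta\}$ for every $N\ge5$, and also for
$N=3,4$ if $\beta\le1/3$. The algorithm does not need to know $\beta$.
[Section~\ref{sec:general}]
\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} fixes
the model. Section~\ref{sec:conclude} lists what remains open. Proofs are in the
appendix.

\section{Related Work}\label{sec:related}

The closest work is \cite{NMM}, and we know of no later analysis of its model.
It contains the optimal two-type policy and shows that this policy is
asymptotically optimal among stationary ones. Its Lemma~6 observes that the sign
of the quantity we call $\lambda$ decides which of two notions of regret is
larger, but gives no rate. Shah, Blanchet and Johari \cite{SBJ} and Zhou et al.\
\cite{Zhou} also study self-reinforcing arrivals. There the types are not
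observed and the objective is cumulative reward. The amplification of early
mistakes is a theme of \cite{SBJ}, which obtains rates of the same shape as our
Theorem~\ref{thm:etc}.

For ordinary Bernoulli bandits, Thompson sampling attains the lower bound of Lai
and Robbins \cite{LR}, as shown in \cite{KKM,AG}. The leading constant in
Theorem~\ref{thm:ts} is a direct transfer of those results, and we do not claim
it as new. Limit laws for the number of suboptimal pulls are proved in
\cite{FG,Han,Limit}. From that line of work we take the approximation of the
pull probability by a posterior tail. Neither the leading constant nor a limit
law bounds the expected number of pulls between $T$ and $2T$ by a constant,
which is what we need.

The polynomial growth of perturbations in an uncontrolled urn is classical
\cite{AK,Janson}. Pliska \cite{Pliska} reduced the control of a multitype
branching process to a decision problem on the set of types, and
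Theorem~\ref{thm:opt} is the urn version of that idea. Forced exploration at
rate $t^{-1/3}$ is standard, e.g., \cite{LZ}. The exponent $2/3$ is known from
partial monitoring, where it arises when information can only be obtained from a
costly action \cite{CLS}. We show that the urn creates this situation even
though every reward is observed. The main new tool in the matching upper bound
is the stability estimate of Lemma~\ref{lem:stab}.

\section{Model and Preliminaries}\label{sec:model}

We use the decreasing influence model of \cite[Sections III and VII-A]{NMM}.
There are $N\ge2$ types and $N$ arms. After $t$ slots the urn holds $Z_i(t)$
balls of type $i$. We assume $Z_i(0)\ge1$ for all $i$, and write
$N_0=\sum_iZ_i(0)$ and $h_t=1/(N_0+t-1)$. In slot $t\in\{1,\dots,T\}$ a user of
type $X_t=i$ arrives with probability $h_tZ_i(t-1)$. The system sees $X_t$ and
shows an arm $A_t$.

\textbf{Reward Structure.} Showing arm $a$ to type $i$ gives a fresh Bernoulli
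reward with mean $b_{ia}$. We write $B=[b_{ia}]$. For $0<\beta<1$, let
$\cB_\beta$ be the set of matrices with $\beta\le b_{ia}\le b_{ii}\le1$ for all
$i,a$.

\textbf{Population Dynamics.} One ball is added in each slot. After reward $1$
it has type $A_t$. After reward $0$ it has type $X_t$ if $A_t\ne X_t$, and a
uniformly chosen other type if $A_t=X_t$. With $e_j$ the point mass at $j$, its
law given $(X_t,A_t)=(i,a)$ is
\[
P_i^a=b_{ia}e_a+(1-b_{ia})e_i\quad(a\ne i),\qquad
P_i^i=b_{ii}e_i+\frac{1-b_{ii}}{N-1}\sum_{j\ne i}e_j .
\]
For a vector $y$ we write $P_i^ay=\sum_jP_i^a(j)y(j)$.

\textbf{Algorithmic Goal.} The system seeks to maximize $\E Z_1(T)$.

\begin{defn}[Policy]
A policy chooses $A_t$, possibly at random, from $X_t$, the whole history and
$T$. It is \emph{horizon-free} if it does not use $T$.
\end{defn}

\begin{defn}[One-step regret]
Let $r_t=\E[\max_aP_{X_t}^a(1)-P_{X_t}^{A_t}(1)]$ and $R_T=\sum_{t\le T}r_t$.
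\end{defn}

For $N=2$, $R_T$ is the expectation of the cumulative regret of \cite{NMM}.

\begin{defn}[Terminal regret]
The terminal regret of a policy $\pi$ is
$D_T=\sup_{\pi'}\E^{\pi'}Z_1(T)-\E^\pi Z_1(T)$, where the supremum is over all
policies, including those that depend on $B$.
\end{defn}

\textbf{Remark.} The loss in the final type~1 share is $D_T/(N_0+T)$. The
letters $c,C$ denote positive constants that may change from line to line. They
may depend on $B$ and $N_0$ in the two-type results, and only on $N$, $N_0$ and
$\beta$ in the results about $\cB_\beta$.

\section{Preference Shaping with Known Rewards}\label{sec:known}

Define vectors $y_t$ backwards from $y_T(i)=\one\{i\ne1\}$ by
\begin{equation}\label{eq:rec}
f_t(i)=\min_aP_i^ay_t,\qquad
y_{t-1}(i)=y_t(i)+h_t\bigl(f_t(i)-f_t(1)\bigr).
\end{equation}
Note that $y_t(1)=0$. The number $y_t(i)$ is the eventual cost of holding a ball
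of type $i$ in place of one of type~1 at time $t$. We call $P_i^ay_t$ the
\emph{cost} of arm $a$ for type $i$, and $G_t(i,a)=P_i^ay_t-f_t(i)\ge0$ its
\emph{gap}.

\begin{thm}\label{thm:opt}
Every policy satisfies $D_T=\sum_{t=1}^T\E\,G_t(X_t,A_t)$. In particular,
showing an arm of least cost in every slot is optimal.
\end{thm}

When $N=2$, the two arms turn a type $i$ arrival into a type~1 ball with
probabilities $b_{i1}$ and $1-b_{i2}$. Let $\mu_i$ be the larger of these and
$\nu_i$ the smaller, and put
\[
\Delta_i=\mu_i-\nu_i,\qquad \lambda=\mu_1-\mu_2,\qquad
g_t=\prod_{s=1}^t(1+\lambda h_s).
\]

\begin{lem}\label{lem:basic}
\begin{enumerate}
\item Let $0\le\beta\le1$ and $b_{i1}\ge\beta$ for all $i\ne1$. Then
$t/T\le y_t(i)\le(T/t)^{1-\beta}$ for $i\ne1$ and $1\le t\le T$.
\item If $N=2$, then $g_t/t^\lambda$ has a finite positive limit, and every
policy satisfies
\begin{equation}\label{eq:two}
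D_T=\sum_{t=1}^T\frac{g_T}{g_t}\,r_t .
\end{equation}
\end{enumerate}
\end{lem}

Thus for two types the policy of \cite[Theorem~1]{NMM}, which has $r_t=0$, is
optimal at every horizon and among all policies. A mistake at time $t$ is
multiplied by about $(T/t)^\lambda$. With more types it can pay to move users
first to an intermediate type that is easier to convert, and the two objectives
come into conflict.

\begin{thm}\label{thm:conflict}
For every $N\ge3$ and $0<\beta<1$ there is a $B\in\cB_\beta$ such that, for all
large $T$, every policy has $R_T+D_T\ge cT$.
\end{thm}

In particular, the $N$-arm policy of \cite[Lemma~5]{NMM}, which has $R_T=0$, can
lose a constant fraction of the population.

\section{Preference Shaping with Unknown Rewards}\label{sec:unknown}

In this section $N=2$, $B\in(0,1)^{2\times2}$ and $\Delta_1,\Delta_2>0$. Then
$-1<\lambda<1$. With $\kl$ the Bernoulli relative entropy, let
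\[
K=\frac{\Delta_1}{\kl(\nu_1,\mu_1)}+\frac{\Delta_2}{\kl(\nu_2,\mu_2)} .
\]

\subsection{The Explore-Then-Commit (ETC) Algorithm}

ETC \cite[Algorithm~1]{NMM} shows uniformly random arms for $m$ slots, estimates
$B$, and then follows the optimal policy for the estimate.

\begin{thm}\label{thm:etc}
Let $m=\lceil\kappa\log T\rceil$, where $\kappa$ is a large enough constant
depending on $B$ and $N_0$. Then ETC has $R_T=\Theta(\log T)$ and
$D_T=\Theta\bigl(T^\lambda(\log T)^{1-\lambda}\bigr)$.
\end{thm}

\subsection{Thompson Sampling}

Thompson sampling \cite[Algorithm~2]{NMM} starts from independent uniform priors
on the entries of $B$. In each slot it draws $\tilde B$ from the posterior, and
shows arm~1 to type $i$ when $\tilde b_{i1}>1-\tilde b_{i2}$. For each type this
is ordinary Bernoulli Thompson sampling, a success being the addition of a
type~1 ball.

If $\lambda<0$, the weights in \eqref{eq:two} are concentrated on times
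comparable to $T$. Even the exact asymptotics of $R_T$ then give only
$D_T=o(\log T)$. We need the following local bound.

\begin{lem}\label{lem:window}
Run Thompson sampling with uniform priors on two Bernoulli arms with means
$0<\nu<\mu<1$. Let $k_n$ be the number of pulls of the worse arm in the first
$n$ rounds. Then $\sup_n\E[k_{2n}-k_n]<\infty$.
\end{lem}

For a horizon-free policy, let $\bar D_T=(\log T)^{-1}\sum_{t\le T}D_t/t$ be the
logarithmic average of its terminal regrets.

\begin{thm}\label{thm:ts}
Thompson sampling satisfies
\[
\sup_T\,(R_{2T}-R_T)<\infty\qquad\text{and}\qquad R_T=(K+o(1))\log T .
\]
Its terminal regret behaves as follows.
\begin{enumerate}
\item If $\lambda>0$, then $D_T/T^\lambda$ has a finite positive limit.
\item If $\lambda=0$, then $D_T=(K+o(1))\log T$.
\item If $\lambda<0$, then $\sup_TD_T<\infty$ and $\bar D_T\to K/|\lambda|$.
\end{enumerate}
\end{thm}

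\textbf{Remark.} The bound in \cite[Theorem~4]{NMM} contains factors
$1/(f_i(1-f_i))$, where $f_i$ is the fraction of type $i$ users shown arm $i$
and is treated as a constant. Under sublinear regret these fractions tend to $0$
or $1$, so we do not rely on that argument. The five matrices on which
\cite{NMM} compares the two algorithms have $\lambda$ between $0.2$ and $0.5$.
On all of them the terminal regret is polynomial in $T$.

\subsection{Lower Bounds}

Call a policy \emph{consistent} if $R_T=o(T^a)$ for every $a>0$ and every matrix
in $(0,1)^{2\times2}$.

\begin{thm}\label{thm:lower}
Every consistent policy satisfies the following.
\begin{enumerate}
\item $\liminf R_T/\log T\ge K$. If $\lambda=0$, the same holds for $D_T$.
\item If it is horizon-free, then $\liminf D_T/T^\lambda>0$ when $\lambda>0$,
and $\liminf\bar D_T\ge K/|\lambda|$ when $\lambda<0$.
\item If $\lambda<0$, then $D_T\ge cT^\lambda(\log T)^{1-\lambda}$ for large $T$.
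\end{enumerate}
\end{thm}

So Thompson sampling has the optimal order among consistent horizon-free
policies in all three regimes. It beats ETC when $\lambda>0$. When $\lambda<0$
and $T$ is known the ranking is reversed: ETC makes its mistakes early enough
for them to fade, and its terminal regret tends to zero at the optimal rate.

\section{Generalizing to $N$ Arms}\label{sec:general}

By Theorem~\ref{thm:conflict}, a learner with $N\ge3$ types cannot aim at the
one-step optimal policy. Algorithm~\ref{alg} instead solves \eqref{eq:rec} for
the current estimate of $B$. It uses $T$ and $N_0$, but not $\beta$.

\begin{algorithm}
\For{$t=1,\dots,T$}{
  Observe the type $i=X_t$\;
  Let $n_{ia}$ be the number of times arm $a$ has been shown to type $i$\;
  \eIf{$\min_an_{ia}<t^{2/3}$}{
    Show an arm that minimizes $n_{ia}$ (a \emph{forced} slot)\;
  }{
    Let $\hat B$ be the matrix of empirical means, with unsampled entries set to $1$\;
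    Compute $\hat P$ and $\hat y_t$ from $\hat B$ by \eqref{eq:rec}\;
    Show an arm that minimizes $\hat P_i^a\hat y_t$\;
  }
}
\caption{Replanning with forced exploration}\label{alg}
\end{algorithm}

The analysis depends on how an error in $B$ propagates through \eqref{eq:rec}.
The minimizing arms change with time, and the laws $P_i^a$ can have disjoint
supports, so there is no one-step contraction to use. Nevertheless, up to a
logarithm, errors obey the same growth bound as $y_t$. Let $L_t=1+\log(T/t)$ and
let $\|\cdot\|$ be the maximum norm.

\begin{lem}\label{lem:stab}
Let $0\le\beta\le1$. Suppose that $B,\hat B\in[0,1]^{N\times N}$ differ by at
most $\epsilon$ in each entry, and that $b_{i1},\hat b_{i1}\ge\beta$ for all
$i\ne1$. Then, for $1\le t\le T$,
\[
\|y_t-\hat y_t\|\le4\epsilon\,(T/t)^{1-\beta}L_t^N .
\]
\end{lem}

\begin{thm}\label{thm:minimax}
Fix $0<\beta<1$. The following hold for all large $T$.
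\begin{enumerate}
\item For every $N\ge2$, Algorithm~\ref{alg} satisfies
\[
\sup_{B\in\cB_\beta}D_T\le
\begin{cases}
CT^{2/3},&\beta>1/3,\\
CT^{1-\beta}(\log T)^{N+1},&\beta\le1/3.
\end{cases}
\]
\item If $N\ge3$, every policy has $\sup_{B\in\cB_\beta}D_T\ge cT^{1-\beta}$.
\item If $N\ge5$, every policy has $\sup_{B\in\cB_\beta}D_T\ge cT^{2/3}$.
\end{enumerate}
\end{thm}

The two lower bounds have different causes. The term $T^{1-\beta}$ is the
amplified cost of a mistake in the first slot. The term $T^{2/3}$ arises because
the best intermediate type can depend on rewards that the optimal policy
collects only late in the horizon. To learn them in time, the system must show
arms that are, for the moment, clearly suboptimal. Some restriction on $N$ is
necessary, since for $N=2$ and $\beta\ge1/2$ arm~1 is always optimal.

\section{Concluding Remarks}\label{sec:conclude}

We have measured preference shaping by the population that it finally produces.
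With two types, one parameter decides whether mistakes grow or fade, and
Thompson sampling has the best horizon-free rate in each case. With more types
the one-step objective can be misleading, and from five types onward the minimax
exponent is $\max\{2/3,1-\beta\}$.

Two gaps remain in Theorem~\ref{thm:minimax} for $N\ge3$. If $N\in\{3,4\}$ and
$\beta>1/3$, we only place the exponent between $1-\beta$ and $2/3$. If
$\beta\le1/3$, our bounds differ by a power of $\log T$. We have not treated the
constant influence model or the competing systems of \cite{NMM}.

\appendix

Throughout, $\alpha=1-\beta$. We regard the rewards of each pair $(i,a)$ as
successive terms of an i.i.d.\ sequence drawn in advance. A sum of indicators
whose conditional probabilities are at least $p$ dominates a binomial variable
with parameter $p$, and we apply Chernoff bounds to such sums.

We also use three standard facts \cite[Chapters 14 and 15]{LS}. Let $\Prb,\Prb'$
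be the laws of the history up to a fixed slot under one policy and matrices
$B,B'$, and let $n_{ia}$ be the counts at that slot. Then the relative entropy
is $\mathrm{KL}=\sum_{i,a}\E[n_{ia}]\,\kl(b_{ia},b'_{ia})$. For every event $A$,
Pinsker's inequality gives $|\Prb(A)-\Prb'(A)|\le\sqrt{\mathrm{KL}/2}$, and the
Bretagnolle--Huber inequality gives
$\Prb(A)+\Prb'(A^c)\ge\frac12e^{-\mathrm{KL}}$.

\subsection{Proof of Theorem~\ref{thm:opt}}

Let $\Phi_t=Z(t)\cdot y_t+\sum_{s=t+1}^Tf_s(1)$. Then $\Phi_0$ does not depend
on the policy, and $\Phi_T=N_0+T-Z_1(T)$. Since $X_t$ has conditional law
$h_tZ(t-1)$, \eqref{eq:rec} gives
\[
\E[Z(t-1)\cdot(y_t-y_{t-1})]=f_t(1)-\E f_t(X_t).
\]
The new ball adds $\E P_{X_t}^{A_t}y_t$ to $\E[Z(t)\cdot y_t]$. Hence
$\E[\Phi_t-\Phi_{t-1}]=\E G_t(X_t,A_t)$, and
\[
\E Z_1(T)=N_0+T-\Phi_0-\sum_{t=1}^T\E G_t(X_t,A_t).
\]
The sum is nonnegative, and it vanishes if arms of least cost are shown. \qed

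\subsection{Proof of Lemma~\ref{lem:basic}}

Suppose that $y_t(i)>0$ for all $i\ne1$. Considering arm $i$ for type~1, and
arm~1 for type $i$, gives
\begin{equation}\label{eq:fb}
0\le f_t(1)\le\min_{i\ne1}y_t(i),\qquad
0\le f_t(i)\le\alpha y_t(i)\quad(i\ne1).
\end{equation}
Therefore, for $i\ne1$,
\begin{equation}\label{eq:step}
(1-h_t)y_t(i)\le y_{t-1}(i)\le(1+\alpha h_t)y_t(i)-h_tf_t(1).
\end{equation}
Part 1 follows by backward induction, as $h_t\le1/t\le\log(t/(t-1))$ for
$t\ge2$.

If $N=2$, then $f_t(i)=(1-\mu_i)y_t(2)$. So $y_t(2)=g_T/g_t$ and
$\E G_t(X_t,A_t)=y_t(2)r_t$, which proves \eqref{eq:two}. The limit exists
because $\log(1+\lambda h_s)-\lambda/s$ is summable. \qed

\subsection{Proof of Theorem~\ref{thm:conflict}}

We construct a family of matrices that will also serve for
Theorem~\ref{thm:minimax}. Put $\delta=\alpha\beta/8$ and $\eta=\delta^3/8$. For
$0\le\epsilon\le\delta$, define $B^\epsilon\in\cB_\beta$ by
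\begin{gather*}
b_{11}=1-\eta,\quad b_{21}=1-\delta,\quad b_{31}=1-\alpha/2,\quad
b_{41}=1-\alpha/2-\epsilon,\\
b_{ii}=1\ \ (i\ge2),\qquad b_{32}=b_{42}=1,\qquad b_{i3}=b_{i4}=1\ \ (i\ge5),
\end{gather*}
with all other entries equal to $\beta$. If $N<5$, omit everything below that
refers to missing types.

\begin{lem}\label{lem:hard}
There is a $\theta=\theta(\beta)\in(0,3/4)$ such that the following holds under
$B^\epsilon$ for all large $T$, uniformly in $\epsilon$, and all $t\le\theta T$.
Arm~1 is optimal for types 1 and 2, arm~2 for types 3 and 4, and arm~3 for types
$i\ge5$. Every other choice has gap at least $\epsilon/8$. Moreover,
$G_t(3,1)\ge1$ and $G_t(4,1)\ge1$.
\end{lem}

\begin{proof}
By symmetry $y_t(i)$ is the same for all $i\ge5$. Write $y(i)$ and $f(i)$ for
the values at time $t$. We first show by backward induction that
\begin{equation}\label{eq:cone}
1\le y(2)\le y(3)\le y(4)\le y(5),\qquad
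y(3),y(4)\le\frac2\delta y(2),\qquad y(5)\le\frac4{\delta^2}y(2).
\end{equation}
This holds at time $T$. Assume it at time $t$.

For a type $i\ge2$, arm~1 costs at most $\alpha y(i)$. An arm $j\ne1$ with $j=i$
or $b_{ij}=\beta$ costs $\alpha y(i)+\beta y(j)$, so its gap is at least
$\beta$. Hence
\begin{align*}
f(2)&=\delta y(2),& f(3)&=\min\{\tfrac\alpha2y(3),y(2)\},\\
f(4)&=\min\{(\tfrac\alpha2+\epsilon)y(4),y(2)\},& f(5)&=\min\{\alpha y(5),y(3)\}.
\end{align*}
For type~1, arm~1 costs at most $4\eta y(2)/\delta^2=\delta y(2)/2$. Every other
arm costs at least $\beta y(2)$, and so has gap at least $\beta/2$. It follows
that
\[
f(2)-f(1)\ge\tfrac\delta2y(2),\quad f(2)\le f(3)\le f(4)\le f(5),\quad
f(3),f(4)\le y(2),\quad f(5)\le\tfrac2\delta y(2).
\]
With $f(1)\ge0$, these inequalities and \eqref{eq:rec} give \eqref{eq:cone} at
time $t-1$.

Since $f(4)\ge f(3)$, the difference $y_t(4)-y_t(3)$ does not decrease as $t$
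decreases. For $t>3T/4$, Lemma~\ref{lem:basic} gives $y(4)\le4/3$, so
$(\alpha/2+\epsilon)y(4)\le1\le y(2)$ and $f(4)-f(3)\ge\epsilon$. If $T\ge N_0$,
the $h_t$ in this range sum to at least $1/8$. Thus
\begin{equation}\label{eq:twin}
y_t(4)-y_t(3)\ge\epsilon/8\qquad(t\le3T/4).
\end{equation}

Next let $j>k\ge2$ and $\rho_t=y_t(j)/y_t(k)\ge1$. Suppose that
$f(k)\le\kappa y(k)$ and $f(j)\ge\min\{2\kappa y(j),y(k)\}$ at all times
$t\le t_0$. Adding $h_tf(1)$ to the numerator and denominator of $\rho_{t-1}$
cannot increase it, so
\[
\rho_{t-1}\ge\frac{\rho_t+h_t\min\{2\kappa\rho_t,1\}}{1+\kappa h_t}
\ge\frac{1+2\kappa h_t}{1+\kappa h_t}\min\Bigl\{\rho_t,\frac1{2\kappa}\Bigr\}.
\]
Now $\sum_{\theta't_0<t\le t_0}h_t\to\log(1/\theta')$ as $t_0\to\infty$. Hence
there is a $\theta'=\theta'(\kappa)>0$ such that $\rho_t\ge1/(2\kappa)$ for all
$t\le\theta't_0$, once $t_0$ is large.

Apply this with $(j,k,\kappa)=(3,2,\alpha/8)$ and $t_0=T$. We get
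$y(3)\ge4y(2)/\alpha$ for $t\le\theta_1T$, say. In that range
$f(3)=y(2)\le\alpha y(3)/4$, so we may apply it again with $(5,3,\alpha/4)$.
This gives $y(5)\ge2y(3)/\alpha$ for $t\le\theta T$, with
$\theta<\min\{\theta_1,3/4\}$.

At these times arm~1 costs at least $2y(2)$ for types 3 and 4, while arm~2 costs
$y(2)$. For types $i\ge5$, arm~1 costs at least $2y(3)$, arm~3 costs $y(3)$, and
arm~4 costs $y(4)$. Together with \eqref{eq:twin} and the gaps found earlier,
this proves the lemma.
\end{proof}

We also need to follow the growth of the population. For a set $J$ of types let
$x_J(t)=\E\sum_{i\in J}Z_i(t)$, which is nondecreasing in $t$. If $s\ge N_0$,
then $h_t\ge1/(3s)$ on $(s,2s]$, so the expected number of arrivals from $J$ in
that interval is at least $x_J(s)/3$. Suppose that an arm $a$ has
$P_i^a(J')\ge\eta/N$ for all $i\in J$, and that in expectation at most $\ell$ of
these arrivals are shown another arm. Then
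\begin{equation}\label{eq:flow}
x_{J'}(2s)\ge\frac\eta N\Bigl(\frac{x_J(s)}3-\ell\Bigr).
\end{equation}

Now take $B=B^0$ and $s=\lfloor\theta T/16\rfloor$. For every type, arm~1
maximizes $P_i^a(1)$ with a margin of at least $\beta/2$. So other arms are
shown at most $\ell=2R_T/\beta$ times in expectation. Use \eqref{eq:flow} with
$a=1$, first from the set of all types to $\{1\}$ and then from $\{1\}$ to
$\{3\}$. This gives $x_{\{3\}}(4s)\ge cT-CR_T$. Hence in $(4s,8s]$ arm~1 is
shown to type~3 at least $cT-CR_T$ times in expectation. Each such slot has gap
at least $1$, so $D_T\ge cT-CR_T$ by Theorem~\ref{thm:opt}. \qed

\subsection{Proof of Theorem~\ref{thm:etc}}

Under any policy, each new ball has type $i$ with conditional probability at
least $\min_{j,a}\min\{b_{ja},1-b_{ja}\}>0$. So $Z_i(\lfloor t/2\rfloor)\ge ct$
except with probability $Ce^{-ct}$. When this holds, type $i$ arrives with
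conditional probability at least $c$ in each later slot up to $t$. Thus, for
every policy,
\begin{equation}\label{eq:arr}
\Prb(\text{type $i$ arrives fewer than $ct$ times by slot $t$})\le Ce^{-ct}.
\end{equation}

It follows that ETC samples every pair at least $cm$ times, except with
probability $Ce^{-cm}$. Sum Hoeffding's inequality over all sample sizes above
$cm$. This shows that every estimate is within $\min_i\Delta_i/3$ of the truth,
and so both committed arms are correct, except with probability $Ce^{-cm}$. For
large $\kappa$ we get $r_t\le CT^{-2}$ for $t>m$, while
$\min_i\Delta_i/2\le r_t\le1$ for $t\le m$. So $R_T=\Theta(m)$. In
\eqref{eq:two}, the first $m$ slots contribute $\Theta(T^\lambda m^{1-\lambda})$
and the others $O(1/T)$. \qed

\subsection{Proof of Lemma~\ref{lem:window}}

Let $S_k$ be the number of successes in the first $k$ pulls of the worse arm.
After $k$ pulls, its posterior sample $\vartheta$ satisfies
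\begin{equation}\label{eq:beta}
\Prb(\vartheta>x\mid S_k)=\Prb(\Bin(k+1,x)\le S_k\mid S_k).
\end{equation}
The same identity holds for the better arm.

\emph{Step 1: a tail bound.} Fix $\nu<x<x'<\mu$. We use the following result of
Agrawal and Goyal \cite[Lemmas 1, 2 and 4, as combined in the proof of
Theorem~1]{AG}. Over all rounds, the expected number of pulls of the worse arm at
which its empirical mean exceeds $x$ or its sample is at most $x'$ is finite.

If $S_k\le xk$, then \eqref{eq:beta} and Hoeffding's inequality bound the
probability of $\vartheta>x'$ by $e^{-2k(x'-x)^2}$. This is at most $1/n$ once
$k\ge C\log n$. Hence
\begin{equation}\label{eq:tail}
\E(k_n-C\log n)^+\le C\qquad\text{for all }n.
\end{equation}

\emph{Step 2: good states.} Fix a small $\delta\in(0,\mu-\nu)$, to be chosen in
Step 3, and let $n$ be large. Call the state after round $m$ \emph{good} if
\begin{itemize}
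\item[(a)] $\sqrt{\log n}\le k_m\le n^{1/3}$;
\item[(b)] $|S_{k_m}/k_m-\nu|\le\delta$;
\item[(c)] the better arm has at least $n/4$ pulls, and its empirical mean is
within $n^{-1/3}$ of $\mu$.
\end{itemize}
Under (c), the sample of the better arm is within $3n^{-1/3}$ of $\mu$ with
probability at least $1-1/n$, by \eqref{eq:beta} and Hoeffding's inequality.

Let $F$ be the event that the state is not good for some $m\in[n,4n]$. We claim
that $\Prb(F)\le C/\log n$. By \eqref{eq:tail},
$\Prb(k_{4n}>n^{1/3})\le Cn^{-1/3}$. Outside that event, a union bound over
sample sizes shows that (c) holds for all $m\in[n/2,4n]$, except with
probability $Cne^{-n^{1/3}/2}$.

In a round that starts with (c) and with $k<\sqrt{\log n}$ pulls of the worse
arm, that arm is pulled with probability at least
$\frac12((1-\mu)/2)^{k+1}\ge n^{-1/2}$. This follows from \eqref{eq:beta} at the
point $(1+\mu)/2$. Considering the rounds between $n/2$ and $n$, the event
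$k_n<\sqrt{\log n}$ therefore adds probability at most $e^{-c\sqrt n}$. Finally,
$|S_k/k-\nu|>\delta$ for some $k\ge\sqrt{\log n}$ with probability at most
$Ce^{-2\delta^2\sqrt{\log n}}$. This proves the claim, and \eqref{eq:tail} now
gives
\begin{equation}\label{eq:bad}
\E[k_{4n}\one_F]\le C .
\end{equation}

\emph{Step 3: a potential.} Let
$w_k=\binom{k}{S_k}\mu^{S_k}(1-\mu)^{k-S_k}$. Consider a good state with
$k_m=k$, and let $q$ be the probability that the next pull is of the worse arm.

Since $k\le n^{1/3}$, replacing $x=\mu\pm3n^{-1/3}$ by $\mu$ changes each
binomial term in \eqref{eq:beta} by a bounded factor. At $x=\mu$, and for
$1\le j\le S_k$, the ratio of term $j-1$ to term $j$ is
\[
\frac{j(1-\mu)}{(k+2-j)\mu}\le\frac{(\nu+\delta)(1-\mu)}{(1-\nu-\delta)\mu}<1 .
\]
So the sum is comparable to its last term, which equals
$w_k(1-\mu)(k+1)/(k+1-S_k)$. Therefore
\begin{equation}\label{eq:q}
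cw_k\le q\le Cw_k+1/n .
\end{equation}
If the worse arm is pulled, the conditional mean of $\sqrt{w_{k+1}/w_k}$ is
\[
\nu\sqrt{\frac{\mu(k+1)}{S_k+1}}+(1-\nu)\sqrt{\frac{(1-\mu)(k+1)}{k+1-S_k}} .
\]
As $k\to\infty$ and $S_k/k\to\nu$, this tends to
$\sqrt{\nu\mu}+\sqrt{(1-\nu)(1-\mu)}<1$. Choose $\delta$ so that it is at most a
constant less than $1$ in every good state, for all large $n$.

\emph{Step 4: summation.} For $m\in[n,4n]$, let $V_m=\sqrt{w_{k_m}}$ if the
states after rounds $n,\dots,m$ are all good, and $V_m=0$ otherwise. Let
$u_m=\E V_m$. By Step 3 and Jensen's inequality,
\[
u_{m+1}\le u_m-c\,\E V_m^3\le u_m-cu_m^3 .
\]
While $u_{m+1}>0$ this gives $u_{m+1}^{-2}\ge u_m^{-2}+2c$, so
$u_{2n}\le Cn^{-1/2}$. Telescoping the first inequality then gives
$\sum_{m=2n}^{4n-1}\E V_m^3\le Cn^{-1/2}$. By H\"older's inequality,
\[
\sum_{m=2n}^{4n-1}\E V_m^2\le(2n)^{1/3}\bigl(Cn^{-1/2}\bigr)^{2/3}\le C .
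\]
Combining this with \eqref{eq:bad} and \eqref{eq:q},
\[
\E[k_{4n}-k_{2n}]\le\E[k_{4n}\one_F]
+\sum_{m=2n}^{4n-1}\bigl(C\,\E V_m^2+1/n\bigr)\le C .
\]
For large $n$, the interval $(n,2n]$ is covered by two intervals of this form.
Small $n$ only affect the constant. \qed

\subsection{Proof of Theorem~\ref{thm:ts}}

For each type $i$, generate in advance an independent infinite run of two-armed
Thompson sampling with means $\mu_i$ and $\nu_i$. Serve the $n$th user of type
$i$ with round $n$ of that run. This reproduces the law of the process. Let
$k^i_n$ count the pulls of the worse arm in run $i$.

Each type arrives at most $T$ times by slot $T$, so
$R_T\le\sum_i\Delta_i\E k^i_T$. By \cite[Theorem~1]{AG},
$\limsup\E k_T^i/\log T\le1/\kl(\nu_i,\mu_i)$. Hence $\limsup R_T/\log T\le K$.
A type with $\Delta_i=0$ contributes no regret, so the same argument shows that
the policy is consistent. Part 1 of Theorem~\ref{thm:lower}, proved
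independently below, gives $R_T=(K+o(1))\log T$.

By \eqref{eq:arr},
\[
R_{2T}-R_T\le\sum_i\E\bigl[k^i_{2T}-k^i_{\lfloor cT\rfloor}\bigr]+CTe^{-cT}.
\]
The interval $(\lfloor cT\rfloor,2T]$ is covered by a bounded number of
doublings, so Lemma~\ref{lem:window} bounds the right side by a constant.

Thus the $r_t$ have bounded sum over each dyadic block. If $\lambda>0$, the
series $\sum_tr_t/g_t$ therefore converges, and part 1 follows from
\eqref{eq:two}. If $\lambda=0$, then $D_T=R_T$. If $\lambda<0$, then
$D_T\le C\sum_{j:2^j\le T}(2^j/T)^{|\lambda|}\le C$.

For any horizon-free policy, \eqref{eq:two} gives
$D_t=(1+\lambda h_t)D_{t-1}+r_t$ with $D_0=0$. For $\lambda<0$, summing gives
\begin{equation}\label{eq:avg}
|\lambda|\sum_{t=1}^Th_tD_{t-1}=R_T-D_T .
\end{equation}
For Thompson sampling $D_t$ is bounded, and $h_{t+1}-1/t$ is summable. So
$\bar D_T\to K/|\lambda|$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

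\emph{Part 1.} We follow \cite{LR}. Fix a type $i$, and let $M_i$ count the
slots in which it is shown its worse arm. Change one entry of $B$ so that this
arm yields a type~1 ball with probability $\mu'\in(\mu_i,1)$, and call the new
matrix $B'$. Take $c$ from \eqref{eq:arr} for $B'$, and let
$A=\{M_i\ge cT/2\}$.

Consistency and Markov's inequality give $\Prb(A)\le T^{-1+o(1)}$. On $A^c$,
either type $i$ arrives fewer than $cT$ times, or it is shown the arm that is
worse under $B'$ at least $cT/2$ times. So $\Prb'(A^c)\le T^{-1+o(1)}$ as well.
The Bretagnolle--Huber inequality yields
$\E[M_i]\,\kl(\nu_i,\mu')\ge(1-o(1))\log T$. Let $\mu'\downarrow\mu_i$ and use
$R_T=\sum_i\Delta_i\E M_i$. If $\lambda=0$, then $D_T=R_T$.

\emph{Part 2.} By part 1, some $r_t$ is positive. For $\lambda>0$ the claim
follows from $D_T\ge g_Tr_t/g_t$. For $\lambda<0$ we have $g_T/g_t\le1$ for all
$t\le T$, and $g_T/g_t\to0$ uniformly over $t\le T/\log T$. Hence
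\[
R_T-D_T=\sum_{t\le T}(1-g_T/g_t)r_t\ge(1-o(1))R_{\lfloor T/\log T\rfloor}
\ge(K-o(1))\log T .
\]
Now use \eqref{eq:avg} and $h_{t+1}\le1/t$.

\emph{Part 3.} Let $M=M_1+M_2$. The $j$th mistake occurs no earlier than slot
$j$. By \eqref{eq:two} and Jensen's inequality,
\[
D_T\ge cT^\lambda\,\E\sum_{j=1}^Mj^{|\lambda|}\ge cT^\lambda(\E M)^{1+|\lambda|}.
\]
By part 1, $\E M\ge c\log T$ for large $T$. \qed

\subsection{Proof of Lemma~\ref{lem:stab}}

Vectors in this proof are indexed by $\{2,\dots,N\}$, and matrices carry the
norm induced by $\|\cdot\|$. Fix a matrix with $b_{i1}\ge\beta$ for $i\ne1$, and
choose a minimizing arm for each type at each time $u$. The corresponding laws
$P_i^a$ form a stochastic matrix. Let $Q_u$ be its restriction to
$\{2,\dots,N\}$, and let $p_u$ be its first row restricted to these columns. Put
\[
U_u=I+h_uQ_u,\qquad M_u=U_u-h_u\one p_u,\qquad \phi_u=p_uy_u=f_u(1).
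\]
Then \eqref{eq:rec} reads $y_{u-1}=M_uy_u$. For $1\le s\le t\le T$, let
\[
H_{s,t}=\sum_{u=s+1}^th_u\le\log(t/s),\qquad
\Gamma_{s,t}=\prod_{u=s+1}^t(1+\alpha h_u)\le(t/s)^\alpha .
\]
Let $m_u^k>0$ be the $k$th smallest entry of $y_u$. The upper bound in
\eqref{eq:step} is the same increasing function of $y_u(i)$ for every $i$, so
\begin{equation}\label{eq:order}
m_{u-1}^k+h_u\phi_u\le(1+\alpha h_u)m_u^k\qquad(1\le k\le N-1).
\end{equation}
We first bound products of the $U_u$, then the feedback through type~1, and then
products of the $M_u$.

\emph{Step 1.} We show that
\begin{equation}\label{eq:U}
\|U_{s+1}\cdots U_t\|\le\Gamma_{s,t}(1+H_{s,t})^{N-2}.
\end{equation}
Let $\xi$ be the killed Markov chain that moves from time $u-1$ to time $u$ by
the substochastic matrix $U_u/(1+h_u)$. The norm in \eqref{eq:U} is
$\prod_{u=s+1}^t(1+h_u)$ times the largest probability, over starting states, of
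surviving from $s$ to $t$. Define the \emph{rank} of the chain at time $u$ to be
the least $k$ with $y_u(\xi_u)=m_u^k$, and to be $0$ after killing.

If $y_{u-1}(i)\ge m_{u-1}^k$, then \eqref{eq:order} gives
\[
(U_uy_u)(i)=y_{u-1}(i)+h_u\phi_u
\le\frac{y_{u-1}(i)}{m_{u-1}^k}\bigl(m_{u-1}^k+h_u\phi_u\bigr)
\le\frac{y_{u-1}(i)}{m_{u-1}^k}(1+\alpha h_u)m_u^k .
\]
Start the chain with rank $k$ at time $s$, and let $\tau$ be the first time that
its rank is below $k$. Put $q_u=(1+\alpha h_u)/(1+h_u)$ and
$W_u=\one\{\tau>u\}\,y_u(\xi_u)/m_u^k$. The last display gives
$\E W_u\le q_u\E W_{u-1}$. Also $W_s=1$, and $W_u\ge1$ on $\{\tau>u\}$. Hence
$\Prb(\tau>u)\le q_{s+1}\cdots q_u$. In other words, $\tau$ is stochastically at
most the time of the first success after $s$ in independent trials with success
probabilities $1-q_u$.

Let $F_k(s)$ be the probability of fewer than $k$ successes in trials
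$s+1,\dots,t$. It is nondecreasing in $k$ and in $s$, and $F_0=0$. We claim that
a chain with rank $k$ at time $s$ survives to $t$ with probability at most
$F_k(s)$. By induction on $k$ and the Markov property at $\tau$, this
probability is at most $\E\psi(\tau)$, where $\psi(u)=F_{k-1}(u)$ for $u\le t$
and $\psi(u)=1$ for $u>t$. Since $\psi$ is nondecreasing, we may replace $\tau$
by the first success time, which gives exactly $F_k(s)$.

Ranks are at most $N-1$, and $(1-q_u)/q_u\le h_u$. So the survival probability
is at most
\[
F_{N-1}(s)\le\Bigl(\prod_{u=s+1}^tq_u\Bigr)\sum_{j=0}^{N-2}\frac{H_{s,t}^j}{j!}
\le\Bigl(\prod_{u=s+1}^tq_u\Bigr)(1+H_{s,t})^{N-2}.
\]
This proves \eqref{eq:U}.

\emph{Step 2.} Fix $t$ and a vector $d_t$, and let $d_{u-1}=M_ud_u$ for
$u\le t$. We show that
\begin{equation}\label{eq:feedback}
|p_ud_u|\le2\Gamma_{u,t}\|d_t\| .
\end{equation}
We construct numbers $a_u^-\le0\le a_u^+$ with $a_u^-y_u\le d_u\le a_u^+y_u$,
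starting from $a_t^\pm=\pm\|d_t\|/m_t^1$. Given them at time $u$, we can write
$p_ud_u=\rho\phi_u$ with $\rho\in[a_u^-,a_u^+]$. Let
$\kappa=h_u\phi_u/m_{u-1}^1$. Since $U_u$ is nonnegative,
\[
a_u^+y_{u-1}-d_{u-1}=U_u(a_u^+y_u-d_u)-h_u\phi_u(a_u^+-\rho)\one
\ge-\kappa(a_u^+-\rho)\,y_{u-1}.
\]
The lower side is symmetric, so we may take
$a_{u-1}^\pm=a_u^\pm+\kappa(a_u^\pm-\rho)$.

The width $a^+-a^-$ is thereby multiplied by $1+\kappa$, and \eqref{eq:order}
says that $(1+\kappa)m_{u-1}^1\le(1+\alpha h_u)m_u^1$. Therefore
$(a_u^+-a_u^-)m_u^1\le2\Gamma_{u,t}\|d_t\|$. Since $|\rho|\le a_u^+-a_u^-$, and
$\phi_u\le m_u^1$ by \eqref{eq:fb}, we obtain \eqref{eq:feedback}.

\emph{Step 3.} Unrolling the recursion for $d$ gives
\[
d_s=U_{s+1}\cdots U_td_t-\sum_{u=s+1}^th_u(p_ud_u)\,U_{s+1}\cdots U_{u-1}\one .
\]
By \eqref{eq:U} and \eqref{eq:feedback},
\begin{equation}\label{eq:M}
\|M_{s+1}\cdots M_t\|\le2\Gamma_{s,t}(1+H_{s,t})^{N-1}.
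\end{equation}

\emph{Step 4.} Consider the matrices $(1-z)B+z\hat B$ for $0\le z\le1$. Each has
$(i,1)$ entries at least $\beta$ for $i\ne1$. By backward induction, every $y_u$
is continuous in $z$ and polynomial on each of finitely many intervals, and the
minimizing arms can be chosen constant on each interval. Inside such an
interval, with primes denoting derivatives in $z$,
\[
y_{u-1}'=M_uy_u'+M_u'y_u,\qquad y_T'=0 .
\]
For a fixed vector $y\ge0$, the cost $P_i^ay$ is affine in $b_{ia}$, with slope
at most $\|y\|$ in absolute value. Also $\|y_u\|\le\Gamma_{u,T}$ by
\eqref{eq:step}. So $\|M_u'y_u\|\le2\epsilon h_u\Gamma_{u,T}$, and \eqref{eq:M}
gives
\[
\|y_t'\|\le\sum_{u=t+1}^T\|M_{t+1}\cdots M_{u-1}\|\,2\epsilon h_u\Gamma_{u,T}
\le4\epsilon\,\Gamma_{t,T}(1+H_{t,T})^N .
\]
Integrating over $z$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

\emph{Part 1.} Let $\epsilon_t$ be the largest entrywise error of $\hat B$ at
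the start of slot $t$. We first show that
\begin{equation}\label{eq:err}
\E\epsilon_t\le Ct^{-1/3}.
\end{equation}
A type can be sampled only when it arrives, so we must check that exploration
keeps every type present. Suppose that type $i$ arrives at least $k$ times in an
interval of slots after $s$. Either one of these slots is not forced, or every
$N$ of them raise $\min_an_{ia}$ by at least one. So at the end of the interval
\begin{equation}\label{eq:count}
\min_an_{ia}\ge\min\{s^{2/3},\lfloor k/N\rfloor\}.
\end{equation}

Let $s=\lfloor(t-1)/3\rfloor$, which we may assume to be large. Some type
arrives at least $s/N$ times in $(s,2s]$. By \eqref{eq:count}, it has then been
shown every arm at least $s^{2/3}$ times. Except with probability
$Ce^{-cs^{2/3}}$, the first $\lceil s^{2/3}\rceil$ rewards of every pair include
at least $\beta s^{2/3}/2$ ones. A reward $1$ on arm $j$ adds a ball of type
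$j$, so in that case $Z_j(2s)\ge\beta s^{2/3}/2$ for all $j$.

Given these last inequalities, each type arrives with conditional probability at
least $cs^{-1/3}$ in each slot of $(2s,3s]$. A Chernoff bound and
\eqref{eq:count} show that all pairs have at least $cs^{2/3}$ samples by slot
$3s$, except with probability $Ce^{-cs^{2/3}}$. The running averages $\bar W_l$
of i.i.d.\ Bernoulli variables with mean $b$ form a reverse martingale, so
Doob's inequality gives $\E\sup_{l\ge m}|\bar W_l-b|^2\le1/m$. Applying this to
each of the $N^2$ pairs proves \eqref{eq:err}.

By Lemma~\ref{lem:basic}, every gap in slot $t$ is at most $(T/t)^\alpha$. We
claim that in a slot that is not forced,
\begin{equation}\label{eq:plug}
G_t(X_t,A_t)\le24\,\epsilon_t(T/t)^\alpha L_t^N .
\end{equation}
This is immediate if $\epsilon_tL_t>1$. Otherwise $(T/t)^{\epsilon_t}\le e$.
Apply Lemma~\ref{lem:stab} with $(\beta-\epsilon_t)^+$ in place of $\beta$ to
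get, for all $i,a$,
\[
|\hat P_i^a\hat y_t-P_i^ay_t|\le\|\hat y_t-y_t\|+\epsilon_t\|y_t\|
\le(4e+1)\,\epsilon_t(T/t)^\alpha L_t^N .
\]
The arm shown minimizes the estimated cost, so \eqref{eq:plug} follows.

At most $N^2\lceil t^{2/3}\rceil$ slots up to time $t$ are forced. Together with
\eqref{eq:err} and \eqref{eq:plug}, this shows that the slots in $[2^j,2^{j+1})$
contribute at most $C2^{2j/3}(T/2^j)^\alpha L_{2^j}^N$ to the sum in
Theorem~\ref{thm:opt}. Hence
\[
D_T\le CT^{2/3}\sum_{j\ge0:\,2^j\le T}(T/2^j)^{1/3-\beta}
\bigl(1+\log(T/2^j)\bigr)^N .
\]
The sum is bounded if $\beta>1/3$, and is at most
$CT^{1/3-\beta}(\log T)^{N+1}$ otherwise.

\emph{Part 2.} Let $B$ have diagonal entries $1$ and all other entries $\beta$.
Then $f_t(1)=0$ and $f_t(i)=\alpha y_t(i)$ for $i\ne1$. So
$G_1(1,a)=\beta\prod_{u=2}^T(1+\alpha h_u)\ge cT^\alpha$ for every $a\ne1$.

Obtain $B'\in\cB_\beta$ from $B$ by setting $b_{11}=\beta$ and $b_{21}=1$. Under
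$B'$ we have $f_t(2)=0$, so $y_t(2)\le1$, and still $f_t(3)=\alpha y_t(3)$. Thus
$v_t=y_t(3)-y_t(2)$ satisfies $v_T=0$ and $v_{t-1}=v_t+\alpha h_ty_t(3)$. The
bound $y_t(3)\ge t/T$ gives $v_{\lfloor T/2\rfloor}\ge\alpha/8$ for $T\ge N_0$.
The bound $y_t(3)\ge v_t$ then gives $v_1\ge cT^\alpha$. For type~1 in slot~1,
arm~1 costs at least $\alpha v_1/(N-1)$ and arm~2 costs at most $1$. So
$G_1(1,1)\ge cT^\alpha$ under $B'$.

The first user has type~1 with probability at least $1/N_0$, and the law of the
first arm is the same under $B$ and $B'$. Under one of them, that user is
therefore shown an arm with gap at least $cT^\alpha$ with conditional
probability at least $1/2$. Theorem~\ref{thm:opt} gives the claim.

\emph{Part 3.} Let $\epsilon=T^{-1/3}$ and $B=B^\epsilon$, and let $B'$ be $B$
with $b_{31}$ and $b_{41}$ exchanged. This amounts to exchanging the labels 3
and 4, so Lemma~\ref{lem:hard} holds for $B'$ with arm~4 optimal for types
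$i\ge5$. Fix a policy, let $D$ be the larger of its two terminal regrets, and
put $s=\lfloor\theta T/16\rfloor$. Under either matrix, the expected number of
slots up to $16s$ in which the optimal arm is not shown is at most
$\ell=8D/\epsilon$.

Under $B$, the optimal arms $1,3,2,1$ satisfy the hypothesis of \eqref{eq:flow}
along the cycle
\[
\{1\}\to\{5,\dots,N\}\to\{3,4\}\to\{2\}\to\{1\}.
\]
One of these four sets has $x_J(s)\ge s/4$. At most three uses of
\eqref{eq:flow} give $x_{\{5,\dots,N\}}(8s)\ge cT-C\ell$. Let $M$ be the number
of arrivals of types $i\ge5$ in $(8s,16s]$, and let $M_3$ be the number of these
that are shown arm~3. Then
\[
\E M\ge cT-C\ell,\qquad \E[M-M_3]\le\ell,\qquad \E'M_3\le\ell,
\]
and so $\E M_3-\E'M_3\ge cT-C\ell$.

The two matrices differ only at the pairs $(3,1)$ and $(4,1)$. Up to slot $16s$
these pairs have gap at least $1$, so they are used at most $D$ times in
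expectation. The inequality $\kl(p,q)\le(p-q)^2/(q(1-q))$ gives
$\mathrm{KL}\le C\epsilon^2D$ for the history up to that slot. Since
$0\le M_3\le T$, Pinsker's inequality gives
$\E M_3-\E'M_3\le CT\epsilon\sqrt D$. Comparing the two bounds and dividing by
$T$,
\[
c\le C\,\frac{D}{T^{2/3}}+C\sqrt{\frac{D}{T^{2/3}}}\,.
\]
Hence $D\ge cT^{2/3}$. \qed

\end{document}
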